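# Structure of Efficient Sets of Coalitions for Continuous, Strictly Increasing, Quasiconcave Utilities

Claude

*Autonomous unpublished manuscript*

This paper considers the problem of sharing finitely many goods among $k$ agents with continuous, strictly increasing, quasiconcave utilities, together with the subproblems in which a coalition shares only its own endowment. We determine which families of outcome sets, taken above fixed reservation levels, these subproblems can have. For compact comprehensive sets, the answer is a single condition: a weakly efficient outcome which is feasible for a balanced family of subproblems must be efficient for each of them. The outcome sets need be neither convex nor smooth. Every family satisfying the condition is obtained with at most $C^k$ goods, $C$ being an absolute constant, in an economy whose Walrasian payoffs fill the core.

*Keywords:* Multiple objectives, Efficient sets, Quasiconcavity, Subproblems, Market games.

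*2020 Mathematics Subject Classification:* 90C29, 91A12, 91B50.

## 1. Introduction

Let $k$ agents own bundles $w_1,\dots,w_k\in\mathbb R^m_+$ and have utilities $u_i:\mathbb R^m_+\to\mathbb R$. Each nonempty $I\subset\{1,\dots,k\}$ defines the multiobjective problem

$$(P_I)\qquad \max_{x\in X_I}\ (u_i(x_i))_{i\in I},\qquad X_I=\Big\{x\in(\mathbb R^m_+)^I:\ \sum_{i\in I}x_i=\sum_{i\in I}w_i\Big\}.$$

We ask how the efficient sets of these problems fit together.

For continuous strictly quasiconvex objectives on a common convex set of $\mathbb R^n$, Malivert and Boissard [8], following Ward [15], proved that the weak efficient set is the union of the efficient sets of the subproblems with at most $n+1$ objectives. Such a theorem gives one relation between a problem and its subproblems, and invites the search for a complete list of relations. We give this list for the problems $(P_I)$. Unlike in [8], an objective which is dropped here takes its resources with it.

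In this setting the question is that of characterizing market games without side payments. Scarf [11] showed that quasiconcave utilities produce balanced games. With transferable utility, Shapley and Shubik [13] proved that the market games are exactly the totally balanced ones. Billera and Bixby [3, 4], Billera [2] and Mas-Colell [9] obtained representation theorems for concave utilities, whose outcome sets are convex. Weber took up the quasiconcave case. He realized, as the outcome set of the coalition of all agents, every finite union of corners [16] and every compactly generated set which becomes convex after a rescaling of the axes [17]; see also [5]. We know of no earlier characterization of the games given by continuous, strictly increasing, quasiconcave utilities.

We show that these games, taken above reservation levels, are exactly the *strictly balanced* games defined in Section 2. Scarf's condition is not sufficient, even for three agents, but it describes the closure of the class. The representation also bounds the number of goods by a function of the number of agents, a reduction opposite to that of [8]. Section 3 proves necessity and then builds an economy from a game. The main result is Theorem 3.6.

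## 2. Basic concepts

Put $K=\{1,\dots,k\}$. A *coalition* is a nonempty subset of $K$. We write $t_J$ for the restriction of a vector $t$ to $J$, $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for a vector of ones, and $s^+,s^-$ for positive and negative parts.

A function $u$ on a convex set is *quasiconcave* if
$$u(\lambda x+(1-\lambda)y)\ge\min(u(x),u(y))\qquad(0<\lambda<1).$$
It is *strictly quasiconcave* if, in addition, this inequality is strict whenever $u(x)\ne u(y)$. Up to sign this is the class of [8], often called semistrict. A function is *strictly increasing* if $u(x)<u(y)$ whenever $x\le y$ and $x\neq y$.

An *economy* consists of endowments $w_i\in\mathbb R^m_+$ and continuous utilities $u_i$ with $u_i(w_i)\ge0$. It is *standard* if each $u_i$ is quasiconcave and strictly increasing, with $u_i(0)\le0$. The game of an economy is the family of sets

$$V(I)=\{t\in\mathbb R^I_+:\ \exists x\in X_I,\ \ t_i\le u_i(x_i)\text{ for all }i\in I\}. \tag{1}$$

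Thus $0$ is a reservation level, and outcomes below it are not recorded. With the normalization $u_i(w_i)=0$, (1) describes the individually rational outcomes.

More generally, a *game* is a family of nonempty compact sets $V(I)\subset\mathbb R^I_+$, one for each coalition, which are *comprehensive*: $0\le s\le t\in V(I)$ implies $s\in V(I)$. The *depth* of $t\in\mathbb R^I_+$ is

$$\gamma_I(t)=\max_{a\in V(I)}\ \min_{i\in I}\,(a_i-t_i).$$

It is continuous in $t$, and $\gamma_I(t)\ge0$ iff $t\in V(I)$. We denote by $\mathit{Eff}\,V(I)$ the set of maximal points of $V(I)$, and we put $\mathit{WEff}\,V(I)=\{t\in\mathbb R^I_+:\gamma_I(t)=0\}$.

A family $\mathcal B$ of nonempty subsets of $I$ is *balanced for $I$* if there are weights $\delta_J>0$, $J\in\mathcal B$, such that $\sum_{J\ni i}\delta_J=1$ for each $i\in I$. A game is *totally balanced* if, for all such $I$ and $\mathcal B$, every $t\in\mathbb R^I_+$ with $t_J\in V(J)$ for all $J\in\mathcal B$ belongs to $V(I)$.

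**Definition.** A game is *strictly balanced* if, for every coalition $I$ and every family $\mathcal B$ balanced for $I$,

$$\Big(t\in \mathit{WEff}\,V(I)\ \text{ and }\ t_J\in V(J)\ \ \forall J\in\mathcal B\Big)\ \Longrightarrow\ t_J\in\mathit{Eff}\,V(J)\ \ \forall J\in\mathcal B. \tag{2}$$

The choice $\mathcal B=\{I\}$ gives $\mathit{WEff}\,V(I)=\mathit{Eff}\,V(I)$. Condition (2) also implies total balancedness. Indeed, suppose that $t_J\in V(J)$ for all $J\in\mathcal B$ but $t\notin V(I)$. Then $t\ne0$, and the largest multiple $\theta t$ in $V(I)$ has $\theta<1$, is weakly efficient, and violates (2).

The *core* is the set of $t\in V(K)$ such that $\gamma_J(t_J)\le0$ for every $J$. A *Walrasian payoff* of an economy is a vector $(u_i(x_i))_{i\in K}$, where $x\in X_K$ and, for some price vector $P$, each $x_i$ maximizes $u_i$ on $\{y\in\mathbb R^m_+:P\cdot y\le P\cdot w_i\}$.

Finally, a *modulus* is an increasing homeomorphism $\omega$ of $[0,\infty[$ with $\omega(r)\le r$. Compositions and finite minima of moduli are moduli. We shall often use the following fact.

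**(M)** *If $f,h\ge0$ are continuous on a compact space and $h>0$ wherever $f>0$, then $h\ge\omega\circ f$ for some modulus $\omega$.*

To see this, put $c(s)=\min(1,\inf\{h(y):f(y)\ge s\})$, which is nondecreasing and positive for $s>0$. Then take $\omega(r)=(1+\max f)^{-1}\int_0^rc(s)\,ds$.

## 3. Determination of the games of standard economies

We begin with necessity. The argument combines Scarf's averaging with strict quasiconcavity.

**Theorem 3.1.**

(i) *In a standard economy, the utilities are strictly quasiconcave and $\mathit{WEff}\,V(I)=\mathit{Eff}\,V(I)$ for all $I$.*

(ii) *The game of any economy having these two properties is strictly balanced.*

**Proof.** (i) Suppose that $u_i(x)>u_i(y)$. Then $x\ne0$, and $x'=(1-\varepsilon)x$ satisfies $u_i(x')\ge u_i(y)$ for small $\varepsilon>0$. Hence, for $0<\lambda<1$,
$$u_i(\lambda x+(1-\lambda)y)>u_i(\lambda x'+(1-\lambda)y)\ge u_i(y).$$

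Now let $t\in V(I)\setminus\mathit{Eff}\,V(I)$. There is $x\in X_I$ with $u_i(x_i)\ge t_i$ for all $i$ and $u_j(x_j)>t_j$ for some $j$. Since $t_j\ge0\ge u_j(0)$, we have $x_j\ne0$. Share a small fraction of $x_j$ equally among the members of $I$. Every agent $i$ then gets more than $t_i$, so $\gamma_I(t)>0$.

(ii) Assume the hypothesis of (2), and suppose that $t_{J_0}$ is not efficient for some $J_0\in\mathcal B$. Choose $x^J\in X_J$ with $u_i(x^J_i)\ge t_i$ for all $i\in J\in\mathcal B$, and with $u_j(x_j^{J_0})>t_j$ for some $j\in J_0$. The bundles $x_i=\sum_{J\ni i}\delta_Jx^J_i$ form a point of $X_I$. Quasiconcavity gives $u_i(x_i)\ge t_i$, and strict quasiconcavity gives $u_j(x_j)>t_j$. This contradicts $t\in\mathit{WEff}\,V(I)=\mathit{Eff}\,V(I)$. □

**Example 3.2.** For $k=3$, let
$$V(\{i\})=\{0\},\quad V(\{i,j\})=\{t\ge0:t_i+t_j\le1\},\quad V(K)=\{t\ge0:2t_1+t_2+t_3\le2\}.$$
Every balanced family contains a partition or consists of the three pairs, and one checks at once that $V$ is totally balanced. Moreover $\mathit{WEff}\,V(I)=\mathit{Eff}\,V(I)$ for all $I$. However, $(\frac34,\frac14,\frac14)$ is efficient for $K$ and feasible for the three pairs, without being efficient for $\{2,3\}$. So $V$ is not the game of a standard economy.

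For the converse, we must find prices supporting every efficient outcome. The efficient sets may be very irregular, so the prices must make losses outweigh gains by an arbitrary factor at every scale. Yet with finitely many goods, the value of a bundle is a finite sum of products. The next lemma reconciles these requirements. It uses iterated integrals [6], and its interleaved scales recall Kolmogorov's superposition theorem [7].

**Lemma 3.3.** *For every modulus $\eta$ there is a function*
$$R_\eta(s,t)=\sum_{l=1}^{36}\varphi_l(s)\psi_l(t),$$
*with $\varphi_l,\psi_l$ continuous on $[0,1]$, such that $R_\eta(t,t)=0$, $\ 0<R_\eta(s,t)\le1$ for $s\ne t$, and*

$$R_\eta(s,t)\le\eta(s-t)\,R_\eta(t,s)\qquad\text{for } s>t. \tag{3}$$

**Proof.** For $r\in\{0,\dots,7\}$, let $\xi_r\in[0,1]$ be a random number whose digits in base 16 are independent and uniform on $\{2r,2r+1\}$. For $n\ge1$, let $\nu_{n,r}$ be the law of $2^{-n}(c+\xi_r)$, where $c$ is independent of $\xi_r$ and uniform on $\{0,\dots,2^n-1\}$. These measures have no atoms. Put
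$$Z_{n,r}=\bigcup_{c\in\mathbb Z}2^{-n}\Big[c+\frac r8,\ c+\frac{r+1}8\Big].$$
Since multiplication by 16 shifts the digits,

$$\nu_{n',r}\text{ is carried by }Z_{n,r}\quad\text{whenever } n'\le n\text{ and } n'\equiv n \pmod 4. \tag{4}$$

Set $\varepsilon_1=\frac12$ and $\varepsilon_{n+1}=\frac1{16}\,\eta(2^{1-n})\,(2^{-n}\varepsilon_n)^8$. Then $\varepsilon_{n+1}\le\varepsilon_n/2$ and $\sum\varepsilon_n\le1$. For $j\in\{0,1,2,3\}$, put
$$\sigma_{j,r}=\sum_{n\equiv j\ (\mathrm{mod}\ 4)}\varepsilon_n\nu_{n,r},\qquad \sigma_j=\sigma_{j,0}\otimes\dots\otimes\sigma_{j,7}.$$
For $t\le s$, define
$$R_\eta(t,s)=\sum_j\sigma_j\{t<y_0<\dots<y_7<s\},\qquad R_\eta(s,t)=\sum_j\sigma_j\{t<y_7<\dots<y_0<s\}.$$
Clearly $0\le R_\eta\le1$, and $R_\eta$ vanishes on the diagonal. It is positive elsewhere, because every nontrivial interval contains eight consecutive dyadic intervals of some length $2^{-n}$.

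Fix $j$. Let $G_0=1$ and $G_{r+1}(s,t)=\int_s^tG_r(s,y)\,d\sigma_{j,r}(y)$, with oriented integrals. As 8 is even, the $j$-th term of $R_\eta(s,t)$ equals $G_8(s,t)$, whatever the order of $s$ and $t$. Suppose that $G_r(s,y)=\sum_l\varphi_l(s)\psi_l(y)$, and let $\Psi_l(t)=\int_0^t\psi_l\,d\sigma_{j,r}$, which is continuous. Then
$$G_{r+1}(s,t)=\sum_l\varphi_l(s)\Psi_l(t)-\Big(\sum_l\varphi_l(s)\Psi_l(s)\Big)\cdot1 .$$
Each integration thus adds one product. So $G_8$ is a sum of 9 products, and $R_\eta$ is a sum of 36.

It remains to prove (3). Let $t<s$, and choose $n\ge1$ with $2^{1-n}\le s-t<2^{2-n}$. The interval $[t,s]$ contains a dyadic interval of length $2^{-n}$. In it, the sets $Z_{n,0},\dots,Z_{n,7}$ occur in increasing order. Hence

$$R_\eta(t,s)\ge(2^{-n}\varepsilon_n)^8. \tag{5}$$

To bound $R_\eta(s,t)$, expand $\sigma_j$ into products of the measures $\varepsilon_{n_r}\nu_{n_r,r}$. Consider a product whose eight indices $n_r$ are all at most $n$, and let $n^*$ be the largest. By (4), almost surely $y_r\in Z_{n^*,r}$ for every $r$. The inequality $y_r<y_{r-1}$ then forces $y_{r-1}-y_r\ge\frac34\,2^{-n^*}$. So $y_7<\dots<y_0$ forces
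$$y_0-y_7\ge\tfrac{21}4\,2^{-n}>s-t,$$
and this product contributes nothing. All the other products contain an index larger than $n$. Therefore
$$R_\eta(s,t)\le8\sum_{n'>n}\varepsilon_{n'}\le16\,\varepsilon_{n+1}=\eta(2^{1-n})\,(2^{-n}\varepsilon_n)^8 .$$
Together with (5), this gives (3). □

Write $Q_J=[0,1]^J$. For a modulus $\zeta$ and $a,t\in Q_J$, put
$$F_\zeta(a,t)=\frac1k\sum_{i\in J}R_\zeta(a_i,t_i)\,R_\zeta(t_i,a_i).$$
By Lemma 3.3, $F_\zeta(t,t)=0$ and

$$0<F_\zeta(a,t)\le\zeta(\|a-t\|)\qquad\text{for } a\ne t. \tag{6}$$

We now value the passage from an outcome $t$ to an outcome $a$ within one coalition. It is essential below that $\beta$ does not depend on $\alpha$.

**Lemma 3.4.** *Let $V$ be a game with $V(J)\subset Q_J$ and $\mathit{WEff}\,V(J)=\mathit{Eff}\,V(J)$ for all $J$. There is a modulus $\beta$ with the following property. For every modulus $\alpha$ and every coalition $J$, there are*

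- *a linear space $L_J$ of continuous functions on $Q_J$, containing the constants, with $\dim L_J\le2^{221k}$,*
- *continuous functions $q^J_i,\ \tilde q^J_i:Q_J\times Q_J\to[-2^k,2^k]$, $i\in J$,*

*such that:*

(a) *$q^J_i(\cdot,t)$ and $\tilde q^J_i(\cdot,t)$ belong to $L_J$, and their values at $a$ have the sign of $a_i-t_i$;*

(b) *if $\gamma_J(t)\le0$, then $\sum_{i\in J}q_i^J(a,t)\le-\beta(\gamma_J(t)^-)$ for all $a\in V(J)$;*

(c) *if $\gamma_J(t)>0$, then $\sum_{i\in J}\tilde q_i^J(a,t)\le\alpha(\gamma_J(t))$ for all $a\in V(J)$.*

**Proof.** It suffices to treat one coalition $J$ and then take the minimum of the moduli $\beta$. We drop the superscript and write $d=a-t$.

If $a\in V(J)$, $t\le a$ and $\gamma_J(t)\le0$, then $t$ is weakly efficient, hence efficient, and so $a=t$. By (M), there is therefore a modulus $\omega$ such that

$$\max\Big(\gamma_J(t)^+,\ \max_{i\in J}d_i^-\Big)\ge\omega(\|d\|)\qquad(a\in V(J),\ t\in Q_J). \tag{7}$$

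Let $R=R_\eta$ with $\eta=\omega/(2k)$. By (M) again, $R(s,s')\ge\mu(|s-s'|)$ for some modulus $\mu$. Put
$$N_l=R(t_l,a_l)+F_{\mu\circ\omega}(a,t),\qquad q_i(a,t)=d_i\,R(a_i,t_i)\prod_{l\in J\setminus\{i\}}N_l .$$
For $d\ne0$ we have $0<N_l\le2$. Hence $q_i$ has the sign of $d_i$, and $|q_i|\le2^k$. We claim that

$$\sum_{i\in J}q_i(a,t)<0\quad\text{if } d\neq0\text{ and } d_j\le-\omega(\|d\|)\text{ for some } j. \tag{8}$$

After division by $\prod_lN_l$, the sum becomes $\sum_id_iR(a_i,t_i)/N_i$. By (3), each term with $d_i>0$ is at most $\eta(\|d\|)$. For the index $j$, (3) gives $R(t_j,a_j)\le R(a_j,t_j)$, and (6) gives
$$F_{\mu\circ\omega}(a,t)\le\mu(\omega(\|d\|))\le\mu(|d_j|)\le R(a_j,t_j).$$
So $N_j\le2R(a_j,t_j)$, and the $j$-th term is at most $-\omega(\|d\|)/2$. Since $(k-1)\eta(\|d\|)<\omega(\|d\|)/2$, (8) follows.

Suppose that $\gamma_J(t)\le0$. By (7) and (8), $\sum_iq_i(a,t)<0$ for every $a\in V(J)\setminus\{t\}$. The continuous function $t\mapsto\max_{a\in V(J)}\sum_iq_i(a,t)$ is thus nonpositive on the compact set $\{t\in Q_J:\gamma_J(t)\le0\}$. It is negative where $\gamma_J(t)<0$, since then $t\notin V(J)$. Now (M) provides $\beta$ satisfying (b).

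Given $\alpha$, put
$$\zeta=\frac{\alpha\circ\omega}{k2^k},\qquad\tilde q_i=F_\zeta\,q_i .$$
Let $a\in V(J)$ be such that $\sum_i\tilde q_i(a,t)>0$. Then (7) and (8) give $\gamma_J(t)\ge\omega(\|d\|)$, and by (6),
$$\sum_i\tilde q_i(a,t)\le\alpha(\omega(\|d\|))\le\alpha(\gamma_J(t)).$$
This proves (c).

Lemma 3.3 was applied three times, and each application provides 72 functions of one variable. Counting also the coordinates of $a$, we see that $q_i(\cdot,t)$ and $\tilde q_i(\cdot,t)$ are polynomials of degree at most $2k+2$ in at most $217k$ continuous functions of $a$ which do not depend on $t$. Let $L_J$ be the space of all such polynomials. Its dimension is at most $\binom{219k+2}{2k+2}\le2^{221k}$. □

The next lemma links the coalitions together. As in the direct markets of [13], each outcome of each coalition gets its own system of trades. The transfers $\pi_i$ come from the duality argument of the Bondareva–Shapley theorem [12], applied separately at each efficient point.

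**Lemma 3.5.** *Let $V$ be strictly balanced, with $V(J)\subset Q_J$ for all $J$. There are*

- *an integer $n\le k\,2^{222k-1}$ and a number $B>0$,*
- *an increasing homeomorphism $g$ of $\mathbb R$ with $g(0)=0$,*
- *continuous maps $z_i^J:V(J)\to\mathbb R^n$, $i\in J$, with $\sum_{i\in J}z_i^J=0$ for each $J$,*

*having the following property. For every $I$ and every $t\in\mathit{WEff}\,V(I)$, there exist $p\in[-B,B]^n$ and $\pi\in\mathbb R^I$ such that $\sum_{i\in I}\pi_i\ge0$ and*

$$p\cdot z_i^J(a)\ge\pi_i+g(a_i-t_i)\qquad(i\in I,\ J\ni i,\ a\in V(J)). \tag{9}$$

*If $I=K$ and $t$ belongs to the core, one can take $\pi=0$.*

**Proof.** *Choice of the moduli.* Let $\mathcal B$ be balanced for $I$, and let $t\in\mathit{WEff}\,V(I)$. By (2), if none of the depths $\gamma_J(t_J)$, $J\in\mathcal B$, is negative, then none is positive. The sets $\mathit{WEff}\,V(I)$ are compact, and there are finitely many pairs $(I,\mathcal B)$. So (M) gives one modulus $\omega_1$ such that, in all cases,

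$$\max_{J\in\mathcal B}\gamma_J(t_J)^-\ \ge\ \omega_1\Big(\max_{J\in\mathcal B}\gamma_J(t_J)^+\Big). \tag{10}$$

Let $\Delta_I$ be the polytope of nonnegative weights $(\delta_J)_{\emptyset\ne J\subset I}$ with $\sum_{J\ni i}\delta_J=1$ for all $i\in I$. Let $\delta_*$ be the least positive coordinate of a vertex of any of these polytopes. Take $\beta$ from Lemma 3.4, and apply that lemma with
$$\alpha=\frac{\delta_*}{k}\,\beta\circ\omega_1 .$$

Let $q$ be any of the finitely many functions $q_i^J,\tilde q_i^J$. It has the sign of $d_i=a_i-t_i$. By (M), there is a modulus $\chi$, common to all these functions, with $q^+\ge\chi(d_i^+)$ and $d_i^-\ge\chi(q^-)$. Put $g(s)=\chi(s)$ for $s\ge0$, and $g(s)=-\chi^{-1}(-s)$ for $s<0$. Then $g(1)\le1$ and

$$q_i^J(a,t)\ge g(a_i-t_i),\qquad\tilde q_i^J(a,t)\ge g(a_i-t_i). \tag{11}$$

*Trades.* Let $E$ be the space of families $p=(p_{J,i})_{i\in J\subset K}$ with $p_{J,i}\in L_J$, and let $n=\dim E$. There are $k2^{k-1}$ pairs $(J,i)$, which gives the bound on $n$. Identify $E$ and its dual with $\mathbb R^n$ by means of dual bases. Define $z_i^J(a)$ by
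$$p\cdot z_i^J(a)=p_{J,i}(a)-\frac1{|J|}\sum_{j\in J}p_{J,j}(a).$$
These maps are continuous, and their sum over $i\in J$ is zero.

*Transfers.* Fix $I$ and $t\in\mathit{WEff}\,V(I)$. For $i\in J\subset I$, put
$$r_i^J=\begin{cases}q_i^J(\cdot,t_J)&\text{if }\gamma_J(t_J)\le0,\\ \tilde q_i^J(\cdot,t_J)&\text{if }\gamma_J(t_J)>0,\end{cases}\qquad\quad h_J=\max_{a\in V(J)}\sum_{i\in J}r_i^J(a).$$
Lemma 3.4 gives $h_J\le\alpha(\gamma_J(t_J)^+)-\beta(\gamma_J(t_J)^-)$.

Let $\delta$ be a vertex of $\Delta_I$. Its support $\mathcal B$ is balanced for $I$, and $\sum_J\delta_J\le k$. With $s=\max_{J\in\mathcal B}\gamma_J(t_J)^+$, (10) yields
$$\sum_J\delta_Jh_J\le k\,\alpha(s)-\delta_*\,\beta(\omega_1(s))=0 .$$
By linear programming duality,
$$\max\Big\{\sum_{i\in I}\pi_i:\ \sum_{i\in J}\pi_i\le-h_J\ \text{ for all coalitions } J\subset I\Big\}=\min_{\delta\in\Delta_I}\Big(-\sum_J\delta_Jh_J\Big)\ge0 .$$
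We can therefore choose $\pi\in\mathbb R^I$ with

$$\sum_{i\in I}\pi_i\ge0,\qquad h_J+\sum_{i\in J}\pi_i\le0\quad(J\subset I). \tag{12}$$

If $I=K$ and $t$ is in the core, all the $h_J$ are nonpositive, and we choose $\pi=0$. In every case the singletons in (12) give $\pi_i\le2^k$, whence $|\pi_i|\le k2^k$.

*Prices.* Let $M=2^k+1$, and define $p\in E$ by
$$p_{J,i}=\begin{cases}r_i^J+\pi_i&\text{if } J\subset I,\\ M&\text{if } J\not\subset I\text{ and } i\in I,\\ -kM&\text{if } i\notin I.\end{cases}$$
For every $J$ we have $\sum_{j\in J}p_{J,j}\le0$ on $V(J)$. This follows from (12) when $J\subset I$, and is immediate otherwise. Hence $p\cdot z_i^J(a)\ge p_{J,i}(a)$.

For $i\in I$, the right side is at least $\pi_i+g(a_i-t_i)$. This follows from (11) when $J\subset I$, and from the choice of $M$ otherwise. So (9) holds. Finally, the functions $p_{J,i}$ are bounded independently of $I$ and $t$. As $E$ has finite dimension, the vectors $p$ lie in some cube $[-B,B]^n$. □

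**Theorem 3.6.** *For a game $V$ on $k$ agents, the following statements are equivalent.*

(i) *$V$ is the game of a standard economy.*

(ii) *$V$ is the game of an economy with strictly quasiconcave, not necessarily monotone, utilities, and $\mathit{WEff}\,V(I)=\mathit{Eff}\,V(I)$ for all $I$.*

(iii) *$V$ is strictly balanced.*

*When they hold, the economy in* (i) *can be chosen with at most $2^{223k}$ goods, with equal and strictly positive endowments, and so that its Walrasian payoffs are exactly the points of the core of $V$.*

**Proof.** Theorem 3.1 gives (i) ⇒ (ii) ⇒ (iii). Assume (iii). After multiplying all payoffs by a positive constant, we may suppose that $V(J)\subset Q_J$ for all $J$, and apply Lemma 3.5.

*The economy.* Put $m=2n\le2^{223k}$ and $\Pi=[B/2,3B/2]^m$. Give each agent the same strictly positive endowment $w\in\mathbb R^m$, and set
$$x_i^J(a)=w+\big(z_i^J(a),-z_i^J(a)\big).$$
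We take $w$ so large that all these bundles are nonnegative and satisfy $P\cdot x_i^J(a)\ge g(1)$ for every $P\in\Pi$. Then $(x_i^J(a))_{i\in J}\in X_J$.

In the spirit of Afriat [1], define

$$u_i(x)=\min_{P\in\Pi}\ \ \max_{J\ni i,\ a\in V(J)}\Big[a_i-g^{-1}\big(P\cdot(x_i^J(a)-x)\big)\Big]. \tag{13}$$

By compactness, the extrema are attained and $u_i$ is continuous. For fixed $P$, the maximum in (13) is a strictly increasing function of the number $P\cdot x$. Hence $u_i$ is a minimum of quasiconcave functions, and is quasiconcave. It is strictly increasing, because every $P\in\Pi$ is strictly positive and the minimum is attained. The choice of $w$ gives $u_i(0)\le0$. Moreover,

$$u_i(x_i^J(a))\ge a_i\qquad(i\in J,\ a\in V(J)). \tag{14}$$

Since $x_i^{\{i\}}(0)=w$, we get $u_i(w)\ge0$. So the economy is standard. Let $W$ be its game. By (14), $V(I)\subset W(I)$ for every $I$.

*Supporting prices.* Let $t\in\mathit{WEff}\,V(I)$, and take $p,\pi$ from Lemma 3.5. The vector
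$$P=\big(B\mathbf 1+\tfrac12p,\ B\mathbf 1-\tfrac12p\big)$$
belongs to $\Pi$, and $P\cdot(z,-z)=p\cdot z$ for all $z\in\mathbb R^n$. By (9), for $i\in I$ and all $J\ni i$, $a\in V(J)$,
$$P\cdot(x_i^J(a)-x)\ \ge\ g(a_i-t_i)+\big(P\cdot w+\pi_i-P\cdot x\big).$$
If the last parenthesis is nonnegative, every bracket in (13) is at most $t_i$ for this $P$. If it is positive, every bracket is less than $t_i$. Consequently

$$u_i(x)>t_i\ \Longrightarrow\ P\cdot x>P\cdot w+\pi_i,\qquad\quad u_i(x)\ge t_i\ \Longrightarrow\ P\cdot x\ge P\cdot w+\pi_i. \tag{15}$$

*Equality of the games.* Suppose that $s\in W(I)\setminus V(I)$. Let $t=\theta s$ be the largest multiple of $s$ in $V(I)$. Then $t\in\mathit{WEff}\,V(I)$, $t\le s$ and $t\ne s$. Some $x\in X_I$ therefore satisfies $u_i(x_i)\ge t_i$ for all $i\in I$, with at least one strict inequality. Summing (15), we obtain
$$P\cdot\sum_{i\in I}x_i>|I|\,P\cdot w+\sum_{i\in I}\pi_i\ge|I|\,P\cdot w,$$
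which contradicts $x\in X_I$. Hence $W=V$.

*Walrasian payoffs.* Let $t$ be in the core. Then $t\in\mathit{WEff}\,V(K)$, and (15) holds with $\pi=0$. Put $x_i=x_i^K(t)$. By (14) and (15), $P\cdot x_i\ge P\cdot w$ for all $i$, and equality holds because $x\in X_K$. By (15) again, no bundle costing at most $P\cdot w$ gives agent $i$ more than $t_i$. So $u_i(x_i)=t_i$, and $t$ is a Walrasian payoff.

Conversely, a Walrasian payoff $t$ satisfies $t_i\ge u_i(w)\ge0$, so $t\in V(K)$. If $\gamma_J(t_J)>0$, some point of $X_J$ would give each member of $J$ a bundle costing more than his endowment, which is impossible. So $t$ is in the core. □

With transferable utility, the equality between the core and the competitive payoffs of a suitable market is due to Shapley and Shubik [14]. For concave utilities the corresponding role is played by the inner core; see Qin [10].

Our last result locates Scarf's condition.

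**Corollary 3.7.** *A game is totally balanced if and only if it is a limit of games of standard economies, for the Hausdorff distance on each set $V(I)$.*

**Proof.** Games of standard economies are totally balanced. Suppose that $V$ is within $\varepsilon$ of a totally balanced game $V'$, and that $t_J\in V(J)$ for all $J$ in a family balanced for $I$. The restrictions of $(t-\varepsilon\mathbf 1)^+$ belong to the sets $V'(J)$, so this vector belongs to $V'(I)$. Hence $t$ is within $2\varepsilon$ of $V(I)$. This shows that limits are totally balanced.

Conversely, let $V$ be totally balanced. We may assume that $V(I)\subset Q_I$ for all $I$. For $0<\varepsilon<1$, put
$$\Phi_I(t)=\gamma_I(t)+|I|\varepsilon-\frac{\varepsilon}{2k(k+1)}\sum_{i\in I}t_i,\qquad V'(I)=\{t\in\mathbb R^I_+:\Phi_I(t)\ge0\}.$$
The game $V'$ contains $V$ and is within $k\varepsilon$ of it. In particular, its points have coordinates at most $k+1$. The function $\Phi_I$ is continuous and strictly decreasing in each variable. So the efficient and weakly efficient points of $V'(I)$ are both given by $\Phi_I=0$, and (2) holds for $\mathcal B=\{I\}$.

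Let $\mathcal B\ne\{I\}$ be balanced for $I$. Then $\mathcal B\setminus\{I\}$ is also balanced for $I$. If $t_J\in V'(J)$ for all its members, then the restrictions of $(t-(|I|-1)\varepsilon\mathbf 1)^+$ belong to the sets $V(J)$, so this vector belongs to $V(I)$. It follows that $\Phi_I(t)\ge\varepsilon/2$, and $t$ is not weakly efficient in $V'(I)$. Thus $V'$ is strictly balanced, and Theorem 3.6 applies. □

## 4. Conclusion

For continuous, strictly increasing, quasiconcave utilities, condition (2) accounts for every relation between the efficient outcomes of the problems $(P_I)$ above the reservation levels. Every such economy, whatever its number of goods, has the same game as one with at most $C^k$ goods in which every core payoff is Walrasian.

The theorem has three limits. It does not prescribe the outcomes below the reservation levels. It does not treat games in which weakly efficient and efficient outcomes differ, as they may when utilities are only nondecreasing. Finally, the utilities (13) are strictly quasiconcave in the sense of [8], but we do not claim that they are smooth or that their upper level sets are strictly convex. We have not tried to optimize the constant $C$.
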